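\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Almost Sure Saddle Avoidance of the Stochastic Nesterov Method from Every Initial Point without Noise Excitation}
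\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that invariant affine subspaces are the only obstruction to strict saddle avoidance for the stochastic Nesterov's accelerated gradient (SNAG) method on real-analytic finite sums. From \emph{every} initial point, SNAG almost surely avoids all strict saddles of the objective restricted to the smallest affine subspace that contains this point and is tangent to all sample gradients. The saddles may be degenerate and non-isolated. The gradient noise may be discrete, have rank one, and vanish at the saddle. In place of noise excitation, we require the minibatch weights to have a nonsingular covariance, which holds for Poisson sampling or when a coin toss rescales the step size. The result is specific to Nesterov momentum: in an example satisfying the same assumptions, stochastic gradient descent (SGD) and the stochastic heavy-ball (SHB) method converge almost surely to saddles that SNAG avoids.
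\end{abstract}

\section{Introduction}

Minibatch noise is often credited with keeping stochastic gradient methods away from saddle points. The theorems behind this belief assume either that the noise excites an unstable direction or that the initial point has a density. The first hypothesis can fail for structural reasons. For instance, where two neurons of a network coincide, no sample gradient has a component that separates them. The second gives no information about any particular initial point. We ask instead from which initial points a method, driven only by its own sampling noise, can be trapped.

One kind of trap is evident. If all sample gradients are tangent to an affine subspace, a trajectory started there never leaves it. Our main result is that SNAG has no other traps, provided that the losses are analytic and the sampling weights are nondegenerate. Nothing is assumed at the saddles, and the relevant subspace is determined by the derivatives of the losses at the initial point. For a two-layer $\tanh$ network with logistic loss, for example, it is enough that the initial output weights have distinct nonzero absolute values. The first layer may start at zero.

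The corresponding statement is false for SGD and SHB, which can remain on curved invariant manifolds. So the three methods, which obey the same avoidance theorem under uniform excitation \cite{LY23}, differ once that assumption is removed.

\subsection{Related work}

Avoidance from an arbitrary initial point goes back to Pemantle \cite{Pem} and Brandi\`ere and Duflo \cite{BD}, and was extended to repelling sets by Bena\"im \cite{Ben}. Mertikopoulos et al.\ \cite{MHKC} treated strict saddle manifolds for SGD. Our starting point is the work of Liu and Yuan \cite{LY23}, who covered SHB and SNAG and weakened the boundedness assumptions to accommodate empirical risk minimization. They retain uniform excitation in all directions, which cannot hold when there are fewer samples than parameters. The conditions in \cite{BD,DKLH,RT} are weaker, but they still bound the noise from below in the unstable subspace.

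A second line of work shows that the trapped initial points form a null set; see \cite{LPPSJR,OW,MB} for deterministic methods. The closest result to ours is due to Qiu, Ma, Milzarek, and Zhang \cite{QMMZ}, who removed excitation for a broad class of stochastic recursions by constructing a center-stable graph for each realization of the noise. They need less regularity than we do and allow more general sampling. However, they require an absolutely continuous initial distribution and do not identify the exceptional set. We use their pathwise viewpoint. Their null set argument is not available here, since from a fixed initial point each iterate may take only finitely many values.

Affine invariant sets created by network symmetries are studied in \cite{CKYG,Ziy}. Lie brackets have been used to find the invariant manifolds of gradient flows \cite{ZLZ}, the conservation laws of momentum flows \cite{MGP}, and those of discrete gradient and momentum steps \cite{Lost}. Our bracket computation was also guided by the controllability theory of mechanical systems \cite{LM}. To our knowledge, Theorem \ref{thm:main} is the first avoidance theorem that applies to every initial point with no condition on the noise at the saddle.

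\section{Problem formulation and assumptions}

\subsection{Optimization problem setup}

We minimize $f=\frac1m\sum_{i=1}^m f_i$ over $\R^d$, with no relation imposed between $m\ge1$ and $d$. A \emph{strict saddle} is a critical point at which $\nabla^2f$ has a negative eigenvalue.

\begin{definition}
An affine subspace $\A=a+V$ is \emph{invariant} if $\nabla f_i(x)\in V$ for all $x\in\A$ and all $i$. We write $\A(x)=x+V(x)$ for the smallest invariant affine subspace containing $x$.
\end{definition}

\subsection{Stochastic gradient oracle}

As in \cite{KR}, a minibatch is described by a random weight vector $\xi\in\R^m$, and the oracle returns $\nabla f(x;\xi)=\sum_i\xi^i\nabla f_i(x)$.

\begin{assumption}[Analyticity and smoothness]\label{as:f}
Each $f_i$ is real-analytic on $\R^d$, and $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz for every $\xi$ in the support of the weight distribution.
\end{assumption}

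\begin{assumption}[Nondegenerate weights]\label{as:xi}
The vectors $\xi_1,\xi_2,\dots$ are i.i.d.\ and bounded, with $\E\xi_n^i=1/m$ and a nonsingular covariance matrix.
\end{assumption}

\begin{remark}
Assumption \ref{as:xi} does not involve the losses. It holds for Poisson sampling, where examples enter the batch independently with probabilities in $(0,1)$. It fails for uniform batches of fixed size $b<m$, because their weights sum to one. It is restored by multiplying the step size by an independent, bounded, nonconstant factor of mean one, or by adding one example with zero loss to the data set and renormalizing. The case $m=1$, $\xi_n\in\{\frac12,\frac32\}$ is included. This is the full-gradient method with a coin-tossed step size, whose noise vanishes at every critical point.
\end{remark}

\subsection{Stochastic gradient descent with momentum}

Let $g_n=\nabla f(x_n;\xi_n)$ and $\F_n=\sigma(\xi_1,\dots,\xi_{n-1})$. For $\beta\in(0,1)$, SNAG started from rest at a deterministic point $x_1=y_1$ is
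\begin{equation}\label{eq:snag}
y_{n+1}=x_n-\alpha_ng_n,\qquad x_{n+1}=y_{n+1}+\beta(y_{n+1}-y_n).
\end{equation}

\begin{assumption}[Step sizes]\label{as:step}
$0<\alpha_n\le(1-\beta)^2/(4L)$, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.
\end{assumption}

We use the change of variables of \cite{LY22,LY23} in the form
\[
w_n=\tfrac{\beta}{1-\beta}(x_n-y_n),\qquad z_n=x_n+w_n,\qquad \gamma_n=\tfrac{\alpha_n}{1-\beta},\qquad X_i=-\nabla f_i.
\]
Then $(z_1,w_1)=(x_1,0)$ and $(z_{n+1},w_{n+1})=T_{\gamma_n\xi_n}(z_n,w_n)$, where, for $\zeta\in\R^m$,
\begin{equation}\label{eq:T}
T_\zeta(z,w)=(z+\delta,\ \beta w+\beta^2\delta),\qquad \delta=\sum_i\zeta^iX_i(z-w).
\end{equation}
For $\beta\in[0,1)$, SHB started from $x_0=x_1$ is
\begin{equation}\label{eq:shb}
x_{n+1}=x_n-\alpha_ng_n+\beta(x_n-x_{n-1}),
\end{equation}
and SGD is the case $\beta=0$. With $w_n=\frac\beta{1-\beta}(x_n-x_{n-1})$, SHB takes the form \eqref{eq:T} with $\beta\delta$ in place of $\beta^2\delta$.

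\section{Invariant affine subspaces are the only traps for SNAG}

\subsection{Statement of the main result}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:f}--\ref{as:step}, for every $x_1\in\R^d$ the SNAG iterates remain in $\A(x_1)$ and
\[
\Prob\big(x_n\text{ converges to a strict saddle of }f|_{\A(x_1)}\big)=0.
\]
In particular, if $x_1$ lies in no proper invariant affine subspace, then almost surely SNAG does not converge to any strict saddle of $f$.
\end{theorem}

The restriction to $\A(x_1)$ cannot be avoided. If $\A(x_1)\ne\R^d$, subtracting a large multiple of $\dist(x,\A(x_1))^2$ from each $f_i$ leaves the trajectory unchanged and makes every critical point in $\A(x_1)$ a strict saddle.

Under the asymptotic non-flatness condition of \cite{MHKC,LY23}, the theorem becomes a convergence result.

\begin{corollary}\label{cor:conv}
Suppose in addition that each $f_i$ is bounded below, $\liminf_{\norm x\to\infty}\norm{\nabla f(x)}>0$, and $\alpha_n=\alpha_1n^{-p}$ with $\frac23<p\le1$. Then, for every $x_1$, SNAG converges almost surely to a critical point at which $\nabla^2f$ is positive semidefinite on $V(x_1)$.
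\end{corollary}

\begin{theorem}\label{thm:shb}
There are functions $f_1,\dots,f_8$ on $\R^8$, analytic with Lipschitz gradients, and a point $x_1$ with $\A(x_1)=\R^8$, with the following property. For every $\beta\in[0,1)$, under Assumptions \ref{as:f}--\ref{as:step}, the iterates \eqref{eq:shb} converge almost surely to a strict saddle of $f$.
\end{theorem}

Theorem \ref{thm:shb} is proved in Section \ref{sec:ex}, which also contains the application to neural networks.

\subsection{Outline of the proof}

\begin{enumerate}
\item Section \ref{sec:trees} shows that varying the weights at finitely many distinct times produces every direction of $V(z)$, through universal formulas. This is where SNAG differs from SHB.
\item These directions may degenerate as $z$ approaches a saddle. Section \ref{sec:local} measures their unstable part by a function $\rho(z)$ and lifts the recursion to a system that keeps track of $\rho$.
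\item Section \ref{sec:graph} constructs smooth pathwise center-stable graphs for the lifted system.
\item Section \ref{sec:analysis} resamples finitely many weights. If trapping were nearly certain, all resampled trajectories would land on one graph, and finite differences would give $\rho(z)=o(\rho(z))$.
\end{enumerate}

\subsection{Directions generated by Nesterov steps}\label{sec:trees}

We use Butcher's elementary differentials \cite[Chapter III]{HLW}. A tree $\tau=[\tau_1,\dots,\tau_j]_i$, $j\ge0$, consists of a root of color $i\in\{1,\dots,m\}$ and an unordered list of subtrees. Let $|\tau|$ be its number of vertices, and define
\[
F_\tau=D^jX_i[F_{\tau_1},\dots,F_{\tau_j}].
\]
By the product rule, $DF_\tau[F_\sigma]$ is a sum of elementary differentials.

\begin{lemma}\label{lem:span}
$V(x)=\operatorname{span}\{F_\tau(x)\}_\tau$. Consequently, the union $\Sigma$ of all proper invariant affine subspaces is closed.
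\end{lemma}

\begin{proof}
Let $W$ be the span. Differentiating the invariance condition shows that $D^jX_i(x)$ maps $V(x)^j$ into $V(x)$, so $W\subset V(x)$. Conversely, the analytic map $W\ni v\mapsto X_i(x+v)\bmod W$ has zero Taylor series, so $x+W$ is invariant. Finally, $\Sigma=\{x:V(x)\neq\R^d\}$, and spanning $\R^d$ is an open condition.
\end{proof}

For $\zeta=(\zeta_1,\dots,\zeta_k)\in(\R^m)^k$, let $Z_\zeta(z)$ be the first component of $T_{\zeta_k}\circ\dots\circ T_{\zeta_1}(z,0)$. A \emph{pattern} of length $k$ and order $l\ge1$ is an operator
\[
\partial=\frac{\partial^l}{\partial\zeta_{n_1}^{i_1}\cdots\partial\zeta_{n_l}^{i_l}}\bigg|_{\zeta=0},\qquad 1\le n_1<\dots<n_l\le k.
\]
It differentiates at most once at each time. This is what will allow discrete weights.

\begin{proposition}\label{prop:trees}
For each tree $\tau$ there are an integer $k$ and a linear combination $\mathcal D$ of patterns of length $k$, with constant coefficients, such that
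\[
\mathcal D\,\psi(Z_\zeta(z))=D\psi(z)[F_\tau(z)]
\]
for all $z$ and all functions $\psi$ of class $C^k$ near $z$. Any larger $k$ also works.
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to brackets.} For $\theta>0$, define vector fields
\[
K_{\theta,i}(z,w)=\big(X_i(z-\theta w),\ \beta\theta^{-1}X_i(z-\theta w)\big).
\]
If the second component of the state at time $n$ is divided by $\beta^n$, the $n$th step becomes $\mathrm{id}+\sum_i\zeta_n^iK_{\beta^n,i}$. Viewing vector fields as derivations, we obtain
\[
\partial\,\psi(Z_\zeta(z))=(K_{\theta_1,i_1}\cdots K_{\theta_l,i_l}\psi)(z,0),\qquad\theta_j=\beta^{n_j}.
\]
The right side does not depend on $k$. It is a Laurent polynomial in $\theta_1,\dots,\theta_l$ whose coefficients are differential operators applied to $\psi$. As the times vary, $\theta_1$ and the ratios $\theta_{j+1}/\theta_j$ range independently over infinite sets. By interpolation, its value at arbitrary $\theta_j>0$ is a linear combination of patterns. The same then holds for any iterated bracket of the fields $K_{\theta,i}$.

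By the product rule, an iterated bracket of $l$ such fields takes at $(z,0)$ the value
\[
\Big(\sum_{|\tau|=l}a_\tau F_\tau(z),\ \sum_{|\tau|=l}b_\tau F_\tau(z)\Big),
\]
with constants $a_\tau,b_\tau$ that depend neither on the fields $X_i$ nor on the dimension. It suffices to prove that these coefficient vectors $(a,b)$ span the space of all coefficient vectors. We use induction on $l$. Suppose that the claim holds below $l$ and fails at $l\ge1$.

\textbf{Step 2: A polynomial first integral.} Since the constants are universal, we may compute with any fields $X_i$, gradient or not. Take coordinates $x_\tau$, $|\tau|\le l$, with basis vectors $e_\tau$. For $\tau=[\tau_1,\dots,\tau_j]_i$ put $x^\tau=x_{\tau_1}\cdots x_{\tau_j}$, and set
\[
X_i(x)=\sum_{\tau\text{ with root color }i}x^\tau e_\tau.
\]
For each $i$ these monomials are distinct. By induction, $F_\tau(0)$ is a positive multiple of $e_\tau$ for $|\tau|\le l$.

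Give $z_\tau$ and $w_\tau$ the weight $|\tau|$. Call them \emph{top} variables if $|\tau|=l$ and \emph{lower} variables otherwise. Each $K_{\theta,i}$ decreases weight by one, and its coefficients involve only lower variables. Hence brackets of more than $l$ fields vanish, and brackets of $l$ fields span a space $G$ of constant fields in the top directions. By assumption, some nonzero linear form $\lambda$ in the top variables vanishes on $G$. By the induction hypothesis, the shorter brackets at $0$ span the lower directions.

Nagano's theorem \cite{Nag} states that, for a Lie algebra of analytic vector fields, each point lies on a local analytic submanifold whose tangent spaces are the values of that algebra. Let $O$ be this manifold through $0$ for the algebra generated by the $K_{\theta,i}$. Near $0$, the projection of $O$ to the lower variables is a submersion whose fibers have tangent space $G$. Thus there is an analytic function $P$ of the lower variables such that $I=\lambda+P$ vanishes on $O$. Each $K_{\theta,i}I$ vanishes on $O$ and depends only on lower variables, so it vanishes identically.

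Keeping the terms of weight $l$, we may take $I$ to be a polynomial. The scalings $w\mapsto tw$, $t>0$, permute the fields $K_{\theta,i}$. Therefore these fields annihilate each component of $I$ that is homogeneous in $w$. As $\lambda\ne0$, the component of degree zero or that of degree one is nonzero.

\textbf{Step 3: No such integral exists.} Take $\theta=1$ and use $z$ and $x=z-w$ as independent variables. Write $\partial_\tau=\partial/\partial z_\tau$. Below, $\tau$ runs over trees with a fixed, arbitrary root color.

For the component $I_0(z)$ of degree zero, we have $\sum_\tau x^\tau\partial_\tau I_0(z)=0$. Hence $I_0$ is constant, and it is zero because its weight is positive. For the component $\sum_\sigma w_\sigma P_\sigma(z)$ of degree one, we have
\[
\sum_\tau x^\tau\Big(\beta P_\tau(z)+\sum_\sigma(z_\sigma-x_\sigma)\partial_\tau P_\sigma(z)\Big)=0.
\]
Let $e$ be the largest ordinary degree of the $P_\sigma$, and let $Q_\sigma$ be their parts of degree $e$. The terms of degree $e$ in $z$ give $\beta Q_\tau+\sum_\sigma z_\sigma\partial_\tau Q_\sigma=0$ for every $\tau$. In terms of $S=\sum_\sigma z_\sigma Q_\sigma$, this says
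\begin{equation}\label{eq:key}
\partial_\tau S=(1-\beta)Q_\tau .
\end{equation}
Euler's identity yields $(e+1)S=(1-\beta)S$, so $S=0$ because $\beta>0$. Since $\beta<1$, \eqref{eq:key} then forces every $Q_\tau$ to vanish, a contradiction.
\end{proof}

For SHB, the factor $1-\beta$ in \eqref{eq:key} is replaced by zero, and the argument fails.

\subsection{A lifted system around a strict saddle}\label{sec:local}

Fix a strict saddle $x^*$ and put $H=\nabla^2f(x^*)$. Let $E^u$ be the sum of the negative eigenspaces of $H$. For $z$ near $x^*$, let $\Pi(z)$ be the spectral projection of $\nabla^2f(z)$ for the eigenvalues near the negative eigenvalues of $H$.

Rings of real-analytic germs are local and Noetherian. We denote their maximal ideals by $\mm$ and use two facts \cite[Chapter 10]{AM}. By Krull's theorem, an element of a finitely generated module that belongs to a submodule modulo every power of $\mm$ belongs to that submodule. By the Artin--Rees lemma, every ideal $\J$ satisfies $\J\cap\mm^j\subset\mm\J$ for large $j$.

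Let $\M$ be the module generated by all $F_\tau$ over the germs at $x^*$. Choose finitely many $F_\tau$ that generate it, and let them be the columns of a matrix $Y(z)$. Let $\I$ be the ideal generated by the entries of $\Pi Y$, and set
\[
\rho(z)=\norm{\Pi(z)Y(z)}.
\]

\begin{lemma}\label{lem:alg}
We have $\Pi\M\subset\M$. If $G$ is a column vector whose entries generate $\I$, there are germs $a_i,B,M$, analytic at $(x^*,0)$, with $B(z,0)$ and $M(z,0)$ equal to identity matrices, such that
\begin{gather*}
X_i(z-Y(z)c)=Y(z)a_i(z,c),\qquad Y(z+Y(z)c)=Y(z)B(z,c),\\
G(z+Y(z)c)=M(z,c)G(z).
\end{gather*}
\end{lemma}

\begin{proof}
For $F,U\in\M$ we have $DU[F]\in\M$. In particular, $(\nabla^2f)\M\subset\M$. The resolvent formula for $\Pi$ and the Cayley--Hamilton theorem express $\Pi$ as a polynomial in $\nabla^2f$ with analytic coefficients, so $\Pi\M\subset\M$. If $U\in\Pi\M$ and $F\in\M$, differentiating $U=\Pi U$ gives
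\[
DU[F]=\Pi\,DU[F]+(D\Pi[F])U.
\]
Both terms have entries in $\I$. Hence differentiation along $F$ also preserves $\I$.

Now let $U$ belong to $\M$ or to $\I$, and let $F_0,\dots,F_j\in\M$. The identity
\[
D^{j+1}U[F_0,\dots,F_j]=D\big(D^jU[F_1,\dots,F_j]\big)[F_0]-\sum_{t=1}^jD^jU[F_1,\dots,DF_t[F_0],\dots,F_j]
\]
shows by induction that all these derivatives belong to the same module as $U$. So do all Taylor coefficients in $c$ of $U(z\pm Y(z)c)$. By Krull's theorem at $(x^*,0)$, the germ $U(z\pm Y(z)c)-U(z)$ is a combination of the generators, evaluated at $z$, with coefficients analytic in $(z,c)$. Subtracting the same relation at $c=0$ makes these coefficients vanish there. The three formulas follow.
\end{proof}

Define
\[
u(z)=(H|_{E^u})^{-1}\Pi(x^*)\Pi(z)\nabla f(z),\qquad s(z)=(\mathrm{id}-\Pi(x^*))(z-x^*).
\]
Since $Du(x^*)=\Pi(x^*)$, the pair $(u,s)$ is an analytic coordinate system at $x^*$. The entries of $u$ belong to $\I$. By Lemma \ref{lem:alg}, $T_\zeta$ maps $(z,Y(z)c)$ to $(z',Y(z')c')$, where
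\begin{equation}\label{eq:lift}
a=\sum_i\zeta^ia_i(z,c),\qquad z'=z+Y(z)a,\qquad c'=\beta B(z,a)^{-1}(c+\beta a).
\end{equation}
We now define the \emph{lifted map} $\widehat T_\zeta$ on variables $q=(u,s,r,c)$ near the origin.

If $\rho(x^*)>0$, there is no variable $r$, and $\widehat T_\zeta$ is \eqref{eq:lift} in the coordinates $(u,s,c)$.

If $\rho(x^*)=0$, let $\J$ be the ideal of germs in $s$ obtained by restricting $\I$ to $\{u=0\}$. Let $r(s)$ be a minimal, possibly empty, list of generators of $\J$. Then $r(0)=0$, and the entries of $G=(u,r(s))$ generate $\I$. Treating $r$ as an independent variable and writing $z=z(u,s)$, define $\widehat T_\zeta$ by
\begin{equation}\label{eq:linear}
(u',r')=M(z,a)(u,r),\qquad s'=s(z+Y(z)a),
\end{equation}
with $a$ and $c'$ as in \eqref{eq:lift}. This map preserves the graph $r=r(s)$ and agrees with \eqref{eq:lift} on it. It also preserves the subspace $\{u=0,\,r=0\}$.

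In both cases $\widehat T_\zeta$ is analytic in $(q,\zeta)$. With $p=(u,s,r)$, it has the form
\begin{equation}\label{eq:slow}
p'=p+\sum_i\zeta^iW_i(p)+O\big(\norm\zeta(\norm\zeta+\norm c)\big),\qquad c'=\beta c+O(\norm\zeta).
\end{equation}
Put $W=\frac1m\sum_iW_i$. The next lemma says that adding $r$ creates no unstable directions.

\begin{lemma}\label{lem:gap}
$W(0)=0$, and the linearization of $W$ at $0$ is
\[
\dot u=-Hu+Nr,\qquad\dot s=-Hs,\qquad\dot r=Rr,
\]
for some matrices $N$ and $R$, where all eigenvalues of $R$ are real and nonpositive.
\end{lemma}

\begin{proof}
If $\rho(x^*)>0$, then $W$ is $-\nabla f$ in the coordinates $(u,s)$, and the claim is clear. Suppose that $\rho(x^*)=0$. The $s$-component of $W$ is that of $-\nabla f$. The other components are $\bar M(z)(u,r)$ for an analytic matrix $\bar M$ satisfying
\[
DG[-\nabla f]=\bar MG.
\]
Differentiating this identity at $x^*$ in a direction $e\in E^u$ gives $\bar M(x^*)(e,0)=(-He,0)$. This proves the stated block form.

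Let $\Delta$ be the derivation, on germs in $s$, given by the $s$-component of $-\nabla f$ at $u=0$. Restricting the same identity to $u=0$ shows that $\Delta$ preserves $\J$ and that $\Delta r\equiv Rr$ modulo $\mm\J$. By minimality, the entries of $r$ form a basis of $\J/\mm\J$. By the Artin--Rees lemma, this space is a $\Delta$-invariant subquotient of the germs modulo $\mm^j$ for some $j$. On the latter space, $\Delta$ is triangular in a basis of monomials in the eigencoordinates of $H$. Its diagonal entries are sums of eigenvalues of $-H$ on $(E^u)^\perp$, and these are nonpositive.
\end{proof}

\subsection{Pathwise center-stable graphs}\label{sec:graph}

Let $n^+$ be the first integer with $\gamma_n+\dots+\gamma_{n^+-1}\ge1$. Let $\Phi_n$ be the composition, in order of time, of the maps $\widehat T_{\gamma_j\xi_j}$, $n\le j<n^+$. Let $\Phi$ apply the time-one flow of $W$ to $p$ and send $c$ to $0$.

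\begin{lemma}\label{lem:avg}
Almost surely, $\Phi_n\to\Phi$ with all derivatives, uniformly on a fixed neighborhood of $0$.
\end{lemma}

\begin{proof}
Extend the maps holomorphically to a complex ball on which \eqref{eq:slow} holds. Start in a smaller complex ball whose $W$-orbits stay well inside the first up to time $2$. Put $\bar\gamma=\sup_{j\ge n}\gamma_j$. Until the discrete orbit leaves the larger ball, $\norm{c_j}\le C(\beta^{j-n}+\bar\gamma)$. Thus the errors in the first equation of \eqref{eq:slow} sum to $O(\bar\gamma)$ over the block, and $p_j$ has bounded total variation there.

The martingale $\sum_j\gamma_j(\xi_j-\E\xi_j)$ converges almost surely. Summation by parts therefore replaces $\xi_j$ by its mean with a uniform error $o(1)$. By Gronwall's inequality, $p_j$ stays within $o(1)$ of the flow of $W$, and in particular does not leave the ball. Also $c_{n^+}\to0$, since $n^+-n\to\infty$. Cauchy's estimates give convergence of the derivatives on a smaller ball.
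\end{proof}

The next lemma is a version of the classical graph transform \cite{Shub}. We include the proof because we need uniform bounds on higher derivatives.

\begin{lemma}\label{lem:graph}
Given $\mu>1$ and an integer $l\ge2$, choose $\eps>0$ with $(1+3\eps)^l<\mu-2\eps$. Let $G_j(u,v)=(\Lambda u,\Theta v)+R_j(u,v)$, $j\ge0$, be smooth maps on a product of Euclidean spaces, with
\[
\norm{\Lambda^{-1}}\le\mu^{-1},\qquad\norm\Theta\le1+\eps,\qquad\norm{DR_j}_\infty\le\eps,\qquad\norm{R_j}_{C^l}\le K.
\]
Then there is a map $\varphi$, with $C^{l-1}$ norm bounded in terms of $\mu,l,\eps,K$, such that every bounded orbit $(u_{j+1},v_{j+1})=G_j(u_j,v_j)$ satisfies $u_0=\varphi(v_0)$. If all $G_j$ map a subspace $\{0\}\times U$ into itself, then $\varphi|_U=0$.
\end{lemma}

\begin{proof}
Given a bounded smooth map $\tilde\varphi$ with $\norm{D\tilde\varphi}_\infty\le1$, consider
\[
\Lambda u+R_j^u(u,v)=\tilde\varphi\big(\Theta v+R_j^v(u,v)\big).
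\]
By the contraction principle and the implicit function theorem, this has a unique solution $u=\varphi(v)$, which is smooth. It satisfies $\mu\norm\varphi_\infty\le\norm{\tilde\varphi}_\infty+K$ and $(\mu-2\eps)\norm{D\varphi}_\infty\le1+3\eps$, so $\norm{D\varphi}_\infty\le1$. For $2\le t\le l$, the chain rule gives
\[
(\mu-2\eps)\norm{D^t\varphi}_\infty\le(1+3\eps)^t\norm{D^t\tilde\varphi}_\infty+C_t,
\]
where $C_t$ is controlled by $K$ and the lower derivatives of $\varphi$ and $\tilde\varphi$. In the case of an invariant subspace, $\tilde\varphi|_U=0$ implies $\varphi|_U=0$ by uniqueness.

Pull back the zero graph from time $j$ to time $0$ in this way, obtaining $\varphi_j$. Induction on $t$ bounds these maps in $C^l$, uniformly in $j$. Each forward step multiplies the vertical distance to the corresponding graph by at least $\mu-2\eps$. Hence $\norm{u_0-\varphi_j(v_0)}\le(\mu-2\eps)^{-j}\norm{u_j}$ along any orbit. A subsequential local $C^{l-1}$ limit of the $\varphi_j$ has the required properties.
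\end{proof}

\subsection{Almost sure saddle avoidance analysis}\label{sec:analysis}

We first bound the escape probability from below. The bound does not deteriorate as $\rho(z)\to0$.

\begin{proposition}\label{prop:escape}
For all sufficiently small $\eta>0$, the following holds. If
\[
n\ge1/\eta,\qquad\norm{z-x^*}<\eta,\qquad\norm c<\eta,\qquad\rho(z)>0,
\]
then SNAG started at time $n$ from $(z_n,w_n)=(z,Y(z)c)$ satisfies
\[
\Prob\big(\norm{z_j-x^*}<\eta\text{ for all }j\ge n\big)\le1-\eta.
\]
\end{proposition}

\begin{proof}
Suppose that this fails along a sequence $\eta\to0$, with corresponding $n,z,c$. All $o(\cdot)$ terms refer to this sequence. Fix $k$ such that Proposition \ref{prop:trees} applies with length $k$ to every column of $Y$.

\textbf{Step 1: Good futures.} Put $v=(s,r,c)$, $\Lambda=e^{-H}|_{E^u}$, $\mu=\norm{\Lambda^{-1}}^{-1}>1$, and $l=k+3$. Take $\eps$ as in Lemma \ref{lem:graph}. By Lemma \ref{lem:gap},
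\[
D\Phi(0)(u,v)=(\Lambda u+N'r,\ \Theta v),\qquad\Theta v=(e^{-H}s,e^Rr,0).
\]
Choose a Euclidean norm on the $r$-space such that $\norm\Theta\le1+\eps$. Multiplying that norm by a large constant makes $N'$ as small as we wish. Write $\Phi^0(u,v)=(\Lambda u,\Theta v)$. A radial cutoff $\chi$, equal to one near $0$ and rescaled to have small support, then satisfies $\norm{D(\chi\,(\Phi-\Phi^0))}_\infty\le\eps/2$. Put $K=\norm{\chi\,(\Phi-\Phi^0)}_{C^l}+1$.

Call the future $(\xi_j)_{j\ge n+2k}$ \emph{good} if all the maps $\Phi^0+\chi\,(\Phi_j-\Phi^0)$, $j\ge n+2k$, are defined and satisfy the bounds in Lemma \ref{lem:graph}. By Lemma \ref{lem:avg}, this has probability $1-o(1)$. For a good future, apply Lemma \ref{lem:graph} to the consecutive blocks starting at time $n+2k$. We obtain a map $\varphi$ with uniformly bounded $C^{k+2}$ norm. If $\rho(x^*)=0$, the cutoff maps preserve $\{u=0,r=0\}$, so $\varphi(s,0,c)=0$. Define
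\[
h(z,c)=u(z)-\varphi\big(s(z),r(s(z)),c\big).
\]
If $z_j$ stays within $\eta$ of $x^*$ for all $j\ge n$, then \eqref{eq:slow} keeps the whole lifted orbit within $o(1)$ of $0$, where $\chi=1$. Such a trajectory therefore satisfies $h(z_{n+2k},c_{n+2k})=0$.

\textbf{Step 2: Resampling.} For each $j=1,\dots,2k$, draw independent copies $\xi_{j,0},\dots,\xi_{j,m}$ of the weight at time $n+j-1$. Draw one independent future. By Assumption \ref{as:xi}, the support of the weights lies in no affine hyperplane. Hence there is a fixed $b>0$ such that, with probability at least $b$,
\begin{equation}\label{eq:simplex}
|\det(\xi_{j,1}-\xi_{j,0},\dots,\xi_{j,m}-\xi_{j,0})|\ge b\qquad(1\le j\le2k).
\end{equation}
Each choice of one copy per time, followed by the common future, has the original law. The probability that any of these trajectories leaves the $\eta$-ball is thus at most $(m+1)^{2k}\eta$. For small $\eta$, we can fix a realization in which \eqref{eq:simplex} holds, the future is good, and no trajectory leaves.

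For $\zeta\in(\R^m)^{2k}$, let $\Psi(\zeta,\tilde c)$ be the value of $h$ after $2k$ steps of \eqref{eq:lift} from $(z,\tilde c)$. By Step 1,
\begin{equation}\label{eq:grid}
\Psi(\zeta,c)=0\quad\text{whenever }\zeta_j\in\gamma_{n+j-1}\{\xi_{j,0},\dots,\xi_{j,m}\}\text{ for every }j.
\end{equation}

\textbf{Step 3: A relative bound.} On a fixed neighborhood of $(\zeta,\tilde c)=(0,0)$,
\begin{equation}\label{eq:rel}
\norm\Psi_{C^{k+1}}\le C\rho(z).
\end{equation}
If $\rho(x^*)>0$, this follows at once from the bound on $\varphi$. Otherwise, write
\[
\varphi(s,r,c)=\Big(\int_0^1D_r\varphi(s,tr,c)\,dt\Big)r.
\]
By \eqref{eq:linear}, the final value of $(u,r)$ is an analytic matrix function of $(z,\tilde c,\zeta)$ times $G(z)$. So $\Psi$ is a matrix with bounded $C^{k+1}$ norm times the constant vector $G(z)$. Since the entries of $G$ belong to $\I$, we have $\norm{G(z)}\le C\rho(z)$, and \eqref{eq:rel} follows.

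\textbf{Step 4: Finite differences.} Choose between one and $k$ distinct times $j$, and an index $i_j\ge1$ at each. Form the mixed difference of \eqref{eq:grid} between $\xi_{j,i_j}$ and $\xi_{j,0}$ at these times, using $\xi_{j,0}$ at all other times. After division by the product of the corresponding $\gamma$'s, it is an average, over points within $o(1)$ of the origin, of the mixed derivative of $\Psi$ in the directions $\xi_{j,i_j}-\xi_{j,0}$. This average is zero. By \eqref{eq:rel}, the derivative at $(0,0)$ is $o(\rho(z))$. By \eqref{eq:simplex}, the coordinate vectors are bounded combinations of these directions. Therefore
\begin{equation}\label{eq:small}
\partial\,\Psi(\zeta,0)=o(\rho(z))
\end{equation}
for every pattern $\partial$ of length $2k$ and order at most $k$.

Now take a pattern $\partial$ of length $k$, and let $(Z_\zeta(z),C_\zeta(z))$ be the state after $k$ steps of \eqref{eq:lift} from $(z,0)$. Since $C_0(z)=0$, the chain rule shows that
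\[
P(\theta)=\partial\,h\big(Z_\zeta(z),\theta C_\zeta(z)\big)
\]
is a polynomial of degree at most $k$. A step with zero weight maps $(z,c)$ to $(z,\beta c)$. Shifting the pattern through the $2k$ available times and using \eqref{eq:small}, we find $P(\beta^t)=o(\rho(z))$ for $t=0,\dots,k$. Interpolation gives $P(0)=o(\rho(z))$.

\textbf{Step 5: Contradiction.} Apply Proposition \ref{prop:trees} to the components of $h(\cdot,0)$. It gives $D_zh(z,0)Y(z)=o(\rho(z))$. Since $\Pi\M\subset\M$, the matrix $\Pi Y$ equals $Y$ times an analytic matrix, so
\[
D_zh(z,0)\Pi(z)Y(z)=o(\rho(z)).
\]
On the other hand, $Du(x^*)=\Pi(x^*)$, the map $Ds$ vanishes on $E^u$, and $D\varphi$ is bounded. Thus $D_zh(z,0)\Pi(z)=\Pi(z)+o(1)$. Multiplying on the right by $\Pi(z)Y(z)$ shows that the left side above has norm $(1+o(1))\rho(z)$. This contradicts $\rho(z)>0$.
\end{proof}

To apply the proposition, we need $w_n=Y(z_n)c_n$ with $c_n$ small, even though $Y$ may lose rank at $x^*$. The next two lemmas obtain this from the start at rest and the bound on the step sizes.

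\begin{lemma}\label{lem:dist}
Let $\A=a+V$ be invariant, let $P$ be the orthogonal projection onto $V^\perp$, and put $d_n=\dist(z_n,\A)$. Then
\[
\norm{P(z_{n+1}-z_n)}\le2L\gamma_nd_n,\qquad d_n\ge d_1\prod_{j<n}(1-2L\gamma_j).
\]
\end{lemma}

\begin{proof}
We show by induction that $\norm{Pw_n}\le d_n$, starting from $w_1=0$. This inequality gives $\dist(x_n,\A)\le2d_n$. Since $P\nabla f(\cdot\,;\xi_n)$ vanishes on $\A$, we obtain $\norm{Pg_n}\le2Ld_n$. As $4L\gamma_n\le1-\beta$,
\[
\norm{Pw_{n+1}}\le(\beta+2L\gamma_n)d_n\le(1-2L\gamma_n)d_n\le d_{n+1}.
\]
This completes the induction and proves both estimates.
\end{proof}

\begin{lemma}\label{lem:momentum}
Suppose that $\A(x_1)=\R^d$, and let $\eta$ be small enough. Along any trajectory with $\norm{z_n-x^*}<\eta$ for all large $n$, we eventually have $\rho(z_n)>0$ and $w_n=Y(z_n)c_n$, with $c_n\to0$.
\end{lemma}

\begin{proof}
For $z$ near $x^*$, Lemma \ref{lem:alg} and analytic continuation show that $z+\operatorname{range}Y(z)$ is invariant. So the zeros of $\det(YY^\top)$ near $x^*$ lie in $\Sigma$. The \L ojasiewicz inequality \cite[Section 6]{BM} bounds the absolute value of an analytic function locally from below by a constant times a power of the distance to its zero set. Hence, near $x^*$,
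\[
\det\big(Y(z)Y(z)^\top\big)\ge\kappa\min\{1,\dist(z,\Sigma)\}^\nu
\]
for some $\kappa,\nu>0$. By Lemma \ref{lem:span}, $\dist(x_1,\Sigma)>0$. Apply Lemma \ref{lem:dist} to every proper invariant subspace and use $\sum_{j<n}\gamma_j=o(n)$. It follows that $Y(z_n)$ has rank $d$ and that its $d$th singular value is at least $e^{-o(n)}$. In particular, $\rho(z_n)>0$.

Since $z_n$ is bounded, $\norm{w_{n+1}}\le\beta\norm{w_n}+C\gamma_n(1+\norm{w_n})$, and so $w_n\to0$. Start $\hat c_n$ from zero at a sufficiently late time, and let $\hat c_{n+1}$ be the value of $c'$ in \eqref{eq:lift} at $(z_n,\hat c_n)$ with $\zeta=\gamma_n\xi_n$. By \eqref{eq:slow}, this sequence is well defined and tends to zero. Put $e_n=w_n-Y(z_n)\hat c_n$. Then
\[
T_{\gamma_n\xi_n}(z_n,w_n-e_n)=(\hat z,Y(\hat z)\hat c_{n+1})
\]
for some $\hat z$. Comparison with the actual step gives
\[
\norm{z_{n+1}-\hat z}\le L\gamma_n\norm{e_n},\qquad\norm{w_{n+1}-Y(\hat z)\hat c_{n+1}}\le(\beta+L\gamma_n)\norm{e_n}.
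\]
Therefore $\norm{e_{n+1}}\le(\beta+C\gamma_n)\norm{e_n}$, and $e_n$ decays exponentially in $n$. With $Y^\dagger$ denoting the pseudoinverse, $c_n=\hat c_n+Y(z_n)^\dagger e_n$ has the required properties.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By induction, $x_n,y_n\in\A(x_1)$. On this subspace, $\nabla f_i$ is the gradient of the restriction of $f_i$. We may therefore assume that $\A(x_1)=\R^d$.

Fix a strict saddle $x^*$, and take $\eta$ small enough for Proposition \ref{prop:escape} and Lemma \ref{lem:momentum}. For an integer $N$, let
\[
E_N=\{\norm{z_j-x^*}<\eta\text{ for all }j\ge N\}.
\]
On $E_N$, the state $(z_n,w_n)$ satisfies the hypotheses of Proposition \ref{prop:escape} for all large $n$. The Markov property then gives $\Prob(E_N\mid\F_n)\le1-\eta$ for all large $n$ on $E_N$. By L\'evy's zero--one law, $\Prob(E_N\mid\F_n)\to\mathbf 1_{E_N}$ almost surely. Hence $\Prob(E_N)=0$.

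Countably many of these open balls cover the set of strict saddles. If $x_n$ converges, then $g_n$ is bounded, so $w_n\to0$ and $z_n$ has the same limit. Convergence to a strict saddle thus implies one of countably many null events.
\end{proof}

\begin{remark}[Local smoothness]\label{rem:local}
Suppose that the $f_i$ are only analytic. Given $R>0$, let $L$ be a Lipschitz constant of the sample gradients on the ball of radius $3R+1$, and impose Assumption \ref{as:step} with this $L$. Then Theorem \ref{thm:main} holds on the event $\sup_n\norm{x_n}\le R$. Indeed, Lemma \ref{lem:dist} is needed only for subspaces that meet the ball of radius $R+1$, and the projection of $x_n$ onto such a subspace has norm at most $3R+1$. Also, $w_n\to0$ on this event. All other arguments are local.
\end{remark}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:conv}}]
The support of $\xi_n$ spans $\R^m$, so each $\nabla f_i$ is Lipschitz. Hence $\norm{\nabla f_i}^2\le C(f_i-\inf f_i)$, which gives the ABC condition $\E\norm{\nabla f(x;\xi)}^2\le A(f(x)-\inf f)+C$. Under this condition, $L$-smoothness, $\sum\alpha_n=\infty$, and $\sum\alpha_n^2<\infty$, SNAG satisfies $\nabla f(x_n)\to0$ almost surely \cite{LY22}; see also \cite[Section 3.3]{LY23}. By non-flatness, the iterates are almost surely bounded.

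We next use \cite[Theorem 4.2]{QMM}. It applies when $f$ is analytic, $L$-smooth, and bounded below, the noise has zero conditional mean and bounded conditional variance, and the steps are nonincreasing with $\sum\alpha_n=\infty$ and $\sum_n\alpha_n^2(\sum_{j\le n}\alpha_j)^{2t}<\infty$ for some $t>\frac12$. It states that, almost surely, either $\norm{y_n}\to\infty$ or $y_n$ converges to a critical point. The step size condition holds for $\frac23<p\le1$. Apply this result with the noise switched off whenever $\norm{x_n}>R$. The modified recursion equals SNAG on $\{\sup_n\norm{x_n}\le R\}$. Letting $R$ run through the integers shows that $y_n$, and hence $x_n$, converges almost surely to a critical point. Theorem \ref{thm:main} finishes the proof.
\end{proof}

\section{A counterexample and an application}\label{sec:ex}

\subsection{SGD and SHB have curved traps}

The example uses a Clifford system, a standard source of foliations with straight transversal geodesics; see \cite{Rad}.

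\begin{proof}[\textbf{Proof of Theorem \ref{thm:shb}}]
Identify $\R^8$ with pairs of quaternions $x=(a,b)$. For a quaternion $q$, put
\[
\Gamma_q(a,b)=(qb,\bar qa),\qquad J(a,b)=(a,-b).
\]
These maps are symmetric, $J\Gamma_q$ is skew-symmetric, and
\begin{equation}\label{eq:cliff}
\inner{\Gamma_px,J\Gamma_qx}=-\inner{p,q}\inner{x,Jx}.
\end{equation}
Let the eight components be $f(x)\pm\frac12\inner{x,\Gamma_qx}$, $q\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, where
\[
f(x)=-\frac{\inner{x,Jx}^2}{(1+\norm x^2)^2}.
\]
They are analytic with bounded Hessians, and their mean is $f$. On the cone $\mathcal S=\{\inner{x,Jx}=0\}$, we have $\nabla f=0$ and $\nabla^2f(x)=-8Jx(Jx)^\top/(1+\norm x^2)^2$. Thus every nonzero point of $\mathcal S$ is a strict saddle. Take $x_1\in\mathcal S\setminus\{0\}$.

Subtracting paired gradients shows that $\Gamma_qx\in V(x_1)$ for all $x\in\A(x_1)$. So $V(x_1)$ is nonzero and is preserved by every $\Gamma_q$. It is then preserved by $J=-\Gamma_1\Gamma_{\mathbf i}\Gamma_{\mathbf j}\Gamma_{\mathbf k}$, and splits as $V_1\times V_2$. Since $\Gamma_q\Gamma_1(a,b)=(qa,\bar qb)$, each factor is zero or all the quaternions. Since $\Gamma_1$ exchanges the factors, $V(x_1)=\R^8$.

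Consider the set of pairs $(x,v)$ such that
\[
\inner{x,Jx}=\inner{x,Jv}=\inner{v,Jv}=0,\qquad\inner{v,J\Gamma_qx}=0\quad\text{for all }q.
\]
By \eqref{eq:cliff} and skew-symmetry, it is preserved by $(x,v)\mapsto(x,\beta v+\Gamma_px)$ for every $p$, and by $(x,v)\mapsto(x+v,v)$. For $x_n\in\mathcal S$ and $v_n=x_n-x_{n-1}$, one step of \eqref{eq:shb} is a composition of these two maps. The set contains $(x_1,0)$, so $x_n\in\mathcal S$ for all $n$.

Consequently, $\delta_n=z_{n+1}-z_n$ has conditional mean zero. The proof of Lemma \ref{lem:dist} applies unchanged to SHB. With $\A=\{0\}$, it gives $\norm{\delta_n}\le2L\gamma_n\norm{z_n}\le\norm{z_n}/2$. Hence
\[
\log\norm{z_{n+1}}-\log\norm{z_n}=\frac{\inner{\delta_n,z_n}}{\norm{z_n}^2}+O(\gamma_n^2).
\]
The first term on the right is a martingale difference bounded by $2L\gamma_n$. So $\norm{z_n}$ has a finite positive limit almost surely. Then $\sum_n\E[\norm{\delta_n}^2\mid\F_n]<\infty$, and the martingale $z_n$ converges. Finally, $w_n\to0$, so $x_n$ converges to a nonzero point of $\mathcal S$.
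\end{proof}

\subsection{Deterministic initialization of two-layer networks}

Let $t_1,\dots,t_m$ be arbitrary nonzero input vectors. For parameters $x=(a_k,b_k)_{k=1}^K$, put
\[
N_i(x)=\sum_{k=1}^Ka_k\tanh\inner{b_k,t_i},\qquad f_i=\ell_i\circ N_i,
\]
where each $\ell_i:\R\to\R$ is analytic.

\begin{corollary}
Suppose that, at $x_1$, the numbers $|a_k|$ are nonzero and distinct, and that $\ell_i'(N_i(x_1))\ne0$ for all $i$. Under Assumption \ref{as:xi} and with step sizes as in Remark \ref{rem:local}, the probability that SNAG stays in the ball of radius $R$ and converges to a strict saddle of $f$ is zero.
\end{corollary}

\begin{proof}
Let $V_0=(\R\times\operatorname{span}\{t_i\})^K$. All $f_i$ are constant along $V_0^\perp$. Hence $V(x_1)\subset V_0$, and every strict saddle has a direction of negative curvature in $V_0$. It suffices to show that $V(x_1)=V_0$.

Let $e=(e_k,v_k)_k\in V_0$ be orthogonal to $V(x_1)$, and fix $i$. The line $x_1+\lambda\nabla N_i(x_1)$ lies in $\A(x_1)$, so $\inner{e,\nabla f_i}=0$ along it. Dividing by $\ell_i'$ near $\lambda=0$ gives
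\[
\sum_k\Big[e_k\tanh(s_k+\lambda r_k)+(a_k+\lambda\tanh s_k)\inner{v_k,t_i}\tanh'(s_k+\lambda r_k)\Big]=0,
\]
where $s_k=\inner{b_k,t_i}$ and $r_k=a_k\norm{t_i}^2\tanh'(s_k)\ne0$ are evaluated at $x_1$. This identity extends meromorphically in $\lambda$.

The lowest pole of $\tanh(s_k+\lambda r_k)$ in the upper half-plane has real part $-s_k/r_k$ and imaginary part $\pi/(2|r_k|)$. It determines $|r_k|$ and $|s_k|$, hence $|a_k|$, so these lowest poles are distinct. Suppose that some pair $(e_k,\inner{v_k,t_i})$ is nonzero, and choose such a $k$ with $|r_k|$ largest. All other terms are regular at its lowest pole. The $k$th term is singular there, since $a_k+\lambda\tanh s_k$ has no nonreal zero and the poles of $\tanh$ and $\tanh'$ have different orders. This is impossible. Thus $e_k=0$ and $\inner{v_k,t_i}=0$ for all $k$ and $i$, which gives $e=0$.
\end{proof}

\section{Conclusions}

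For analytic finite sums with nondegenerate sampling weights, SNAG can converge to a strict saddle with positive probability only if its initial point confines it to an invariant affine subspace containing no direction of negative curvature at that saddle. Neither excitation nor random initialization is needed. The reason is that finitely many Nesterov steps generate every elementary differential of the sample gradients, while SGD and SHB can preserve curved manifolds. The result gives no escape rate. It also leaves open the description of the traps for nonsmooth losses and for sampling schemes with singular weight covariance, such as unmodified batches of fixed size.

\end{document}
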